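# Efficient One-Round Differential Privacy via Trusted Functions: A Trichotomy under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear-transformation model (LTM) of Burkhardt, Keller, Orlandi and Schwiegelshohn, a trusted component publishes a linear function of the clients' messages. They asked for the least expressive trusted functions that give efficient protocols the utility of central differential privacy. Assuming the hardness of learning with errors, we answer this question for one-round polynomial-time protocols with computational privacy against static semi-honest corruptions.

Every finite set of finite, possibly randomized, trusted functions has one of three types. Suppose that $n$ clients, of which $t$ are corrupt, must reproduce an efficient central algorithm on $m$ samples. In the worst case over algorithms, and up to negligible terms, the optimal additional privacy loss $\delta$ is $\Theta(m/n)$ for the first type, $\Theta(\min\{m/n,\ tm^2/n^2\})$ for the second, and zero for the third.

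Linear maps and shuffles behave as the second type. In particular, with a single corrupt client and negligible $\delta$, there is a constant-sample central algorithm that no efficient LTM protocol reproduces with any polynomial number of clients.

Every set of the third type implements the function $(a,b)\mapsto(a,ab)$ on two bits, and this function alone suffices. The servers of the LTM can evaluate it without interaction if their matrix may depend on public bits that the clients send in the same round.

## 1 Introduction

Differential privacy [DMNS06] is most accurate in the *central model*, where a curator sees every record. The *local model* needs no curator, but can require exponentially more data [KLNRS11]. Intermediate models keep a trusted component and restrict what it computes. In the *shuffle model* it permutes the clients' messages [CSUZZ19, EFMRTT19]. In the *linear-transformation model* (LTM) it multiplies them by a public matrix [BKOS24]. Servers holding additive shares can do this without talking to each other.

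Burkhardt, Keller, Orlandi and Schwiegelshohn [BKOS24] require privacy even when some clients hand their records and coins to the analyst. Under this requirement they give LTM protocols for low rank approximation and ridge regression. Their motivation is a general question, which we paraphrase.

**Question 1.1** ([BKOS24, Question 1.1]). *How weak can the trusted functions be, if efficient distributed protocols are to have the utility of the central model?*

Two extremes are understood. If no client is corrupt, trusted addition suffices for every efficient central algorithm, under cryptographic assumptions [HIKR23, BEGI25]. If two thirds of the clients drop out, shuffling needs exponentially many clients for some tasks [CU21]. This leaves open whether linear functions suffice against a few corrupt clients, and what is needed if they do not.

### 1.1 Our Contribution

We model the trusted component by a set $\mathcal F$ of *gates*, which are possibly randomized functions on finite sets. In one round, the clients publish messages and feed polynomially many gates in parallel. All gate outputs are published.

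A protocol *emulates* a central algorithm $M$ on $m$ records if, for every distribution $P$, its output on $n$ samples from $P$ is within statistical distance $1/10$ of $M(P^m)$. Privacy is computational, with security parameter $\lambda$. The corrupt clients follow the protocol and are chosen independently of its public coins. Section 4 has the formal definitions.

The *type* of a gate depends on how one input affects what the output reveals about the other inputs.

- In **type I**, it has no effect.
- In **type II**, all fixed values of the input are equally revealing, but a secret random value reveals less.
- In **type III**, two fixed values are not equally revealing.

The type of $\mathcal F$ is the largest type of its gates. Define

$$
\Delta=\begin{cases} m/n & \text{for type I},\\ \min\{m/n,\ tm^2/n^2\} & \text{for type II},\\ 0 & \text{for type III}.\end{cases}
$$

**Theorem 1.2.** *Assume LWE. Let $\mathcal F$ be a finite set of gates, let $m\le n$ and $t$ be polynomially bounded in $\lambda$, and let $\varepsilon=O(\log\lambda)$.*

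1. *Every efficient $(\varepsilon,\delta_0)$-differentially private algorithm on $m$ records is emulated by an efficient one-round $\mathcal F$-protocol with $n$ clients that is $(\varepsilon,\delta_0+\Delta)$-private against $t$ corrupt clients.*
2. *There are absolute constants $c,m_0>0$ such that for every $m\ge m_0$ there is an efficient $(1,0)$-differentially private algorithm $M_m$ on $m$ records, independent of $\mathcal F$, $n$ and $t$, with the following property. Every efficient one-round $\mathcal F$-protocol with $n$ clients that emulates $M_m$ and is $(\varepsilon,\delta)$-private against $t$ corrupt clients has $\delta\ge c\Delta-\mathrm{negl}(\lambda)$.*

*Both statements also hold for the LTM and for the shuffle model, with the value of $\Delta$ for type II.*

| Type | Examples | $t=0$ | $1\le t\le 1/\delta$ |
|---|---|---|---|
| I | identity, independent noise on each input | $\Theta(m/\delta)$ | $\Theta(m/\delta)$ |
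| II | addition, linear maps, shuffles | $m$ suffice | $\Theta(m\sqrt{t/\delta})$ |
| III | AND, $(a,b)\mapsto(a,ab)$ | $m$ suffice | $m$ suffice |

*Table 1: Clients needed, under LWE, to emulate efficiently a worst-case pure differentially private algorithm on $m$ records, for inverse-polynomial $\delta$.*

**Linear transformations and shuffles.** The theorem separates zero corrupt clients from one.

**Corollary 1.3.** *Assume LWE, and let $\varepsilon=O(\log\lambda)$ and $\delta$ be negligible. No efficient one-round protocol in the LTM or the shuffle model, with any polynomial number of clients, emulates $M_{m_0}$ and is $(\varepsilon,\delta)$-private against one corrupt client.*

The algorithm $M_{m_0}$ reads a constant number of records, evaluates a fixed function on pairs of them, and outputs one bit. The corollary allows any polynomial amount of communication and any cryptography on the clients' side.

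**The least expressive function.** Let $G(a,b)=(a,ab)$ for bits $a$ and $b$. This gate publishes one client's bit $b$ if another client's public bit $a$ is set. It has type III, and every type III gate implements it in one round with negligible error. So, in our setting and with at least one corrupt client, $G$ answers Question 1.1: it is sufficient, and every sufficient finite set of gates implements it.

For fixed $a$, the map $b\mapsto ab$ is linear. Hence a small change to the LTM removes the barrier, namely letting the matrix depend on the clients' public messages (Corollary 6.3).

**Techniques.** With gates of type I or II, a corrupt client can recompute what the output would have been on another record. We give some clients decryption keys and others ciphertexts of a bit $b$. A curator learns $b$ from a few records. If a protocol learns $b$, then by a hybrid argument some ciphertext holder can turn its view into a decryption device. Traitor tracing then identifies a key holder. Each of the two steps loses a factor of $n$, and this loss turns out to be optimal.

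For the upper bounds, we build a wiretap channel that one client can switch on or off for another. Combined with garbled circuits, this collapses two-round secure computation to one round.

**Scope.** The hard algorithm is built from a decryption function. It rules out a general compiler, and does not affect particular protocols such as those of [BKOS24]. The lower bounds hold a fortiori for statistical privacy, but only for efficient protocols. The upper bounds for types II and III give computational privacy only, and are feasibility results.

## 2 Related Work

**Lower bounds for intermediate models.** Balcer, Cheu, Joseph and Mao [BCJM21] reduced robust shuffle privacy to pan-privacy. Cheu and Ullman [CU21] used this to prove exponential lower bounds for selection and parity learning. Cheu and Yan [CY23] proved related bounds for non-interactive multi-server protocols. These results are unconditional, but need a constant fraction of the clients to be corrupt or absent. The bounds of [CGKM21, BHNS20] need no corruptions, but limit the number of messages. Ours needs one corruption and allows any polynomial number of messages.

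**Additive randomized encodings.** Halevi, Ishai, Kushilevitz and Rabin [HIKR23] showed that a single sum can reveal the value of any efficient function and, computationally, nothing else. Bitansky, Erabelli, Garg and Ishai [BEGI25] obtained statistical security for all finite functions, and efficient encodings from one-way functions. The case $t=0$ of our upper bound for addition is therefore known, under a weaker assumption.

Robust encodings [HIKR23, BF24] leak to a coalition only the function restricted to the honest inputs. That this *residual function* must leak is a standard observation [HLP11, BGIKMP14]. We show that, for some easy central algorithms, no efficient protocol can keep this leakage differentially private with negligible $\delta$.

**Traitor tracing.** The link between tracing and privacy is due to Dwork, Naor, Reingold, Rothblum and Vadhan [DNRRV09]; see also [Ull13, KMUZ16]. Those works show that a *central* algorithm cannot efficiently answer many queries. We use their final tracing step. Our task, however, is easy centrally and has a one-bit output. The many queries come from the corrupt client.

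**Complete functions and round complexity.** Classifications of trusted functions for interactive secure computation go back to Kilian [Kil91]. For deterministic gates, our type III condition is the insecure minor of Beimel, Malkin and Micali [BMM99]. Quadratic functions suffice for one-call secure computation with an honest majority [ABT18], as do two rounds of shuffling [BHNS20]. Garbling next-message functions to save rounds is an idea of [GGHR14, GS18, BL18]. We know of no earlier classification of trusted functions for one-round differential privacy.

## 3 Preliminaries

**Notation.** *Efficient* means computed by randomized circuits of size polynomial in $\lambda$. Record lengths and the parameters $n,m,t$ are polynomially bounded, and $\varepsilon=O(\log\lambda)$. Thus $e^\varepsilon$ times a negligible function is negligible. We ignore the negligible error of sampling rational probabilities with fair coins.

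By *LWE* we mean that learning with errors, with subexponential modulus-to-noise ratio, is hard for efficient adversaries. We use it only through Lemmas 3.4–3.6.

**Definition 3.1** ([DMNS06]). An algorithm $M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$ for all events $E$ and all datasets $x,x'$ that differ in one record.

**Channels.** A channel $W$ from a finite set $Y$ to a finite set $Z$ has transition probabilities $W(z\mid y)$. Let $w(z)=\sum_yW(z\mid y)$. For $w(z)>0$, let

$$\sigma_W(z)=\big(W(z\mid y)/w(z)\big)_{y\in Y}.$$

This is the posterior distribution of a uniform input given $z$. Blackwell's standard measure [Bla53] is

$$\nu_W(s)=\sum_{z:\ \sigma_W(z)=s}w(z).$$

It has total mass $|Y|$. Two channels on $Y$ are *equivalent* if their standard measures agree. We write $I(p,W)$ for the mutual information between an input with distribution $p$ and the output.

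Part 1 of the next lemma is classical, and part 2 is presumably known as well.

**Lemma 3.2.** *Let $W,W'$ be channels on $Y$.*

1. *Suppose they are equivalent and $z\sim W(\cdot\mid y)$. Given only $\sigma_W(z)$, and without knowing $y$, one can produce a sample of $W'(\cdot\mid y)$.*
2. *They are equivalent if and only if $I(p,W)=I(p,W')$ for every $p$.*

*Proof.* For part 1, the posterior $\sigma_W(z)$ equals $s$ with probability $\nu_W(s)s_y$. Given $s$, output a symbol $z'$ with $\sigma_{W'}(z')=s$, chosen with probability $w'(z')/\nu_{W'}(s)$. Then $z'$ has total probability $w'(z')s_y=W'(z'\mid y)$.

For part 2, substituting the definitions gives

$$I(p,W)=\sum_s\nu_W(s)\Big(\sum_yp_ys_y\ln s_y-\langle p,s\rangle\ln\langle p,s\rangle\Big).$$

So equivalent channels have the same mutual information.

Conversely, let $D=\nu_W-\nu_{W'}$, and let $p_0$ be the uniform distribution. Choose $v$ with $\sum_yv_y=0$ such that $s\mapsto\langle v,s\rangle$ is injective on the finite set $\mathrm{supp}(D)\cup\{p_0\}$. A generic such $v$ works. Differentiate $I(p,W)-I(p,W')=0$ twice along $p=p_0+\theta v$. For all small $\theta$ we get

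$$\sum_sD(s)\,\frac{\langle v,s\rangle^2}{1/|Y|+\theta\langle v,s\rangle}=0 .$$

The terms with $s\ne p_0$ are rational functions of $\theta$ with distinct poles, so their coefficients $D(s)$ vanish. The two measures have equal mass, so $D(p_0)=0$ too. ∎

We use the wiretap coding theorem with strong secrecy, restricted to a one-bit message.

**Lemma 3.3** ([CK78, Csi96]). *Let $W^0,W^1$ be channels on $Y$ with $I(p,W^1)>I(p,W^0)$ for some $p$. For every $\eta>0$ there are an integer $\ell$ and a randomized encoding of one bit into $Y^\ell$ with two properties. After $\ell$ independent uses of $W^1$, either bit value is decoded with error at most $\eta$. After $\ell$ independent uses of $W^0$, the outputs for the two bit values have statistical distance at most $\eta$.*

**Traitor tracing.** A traitor tracing scheme for one-bit messages has four efficient algorithms.

- $\mathrm{Setup}(1^\lambda,1^N)$ outputs a public key $pk$, a tracing key $tk$ and user keys $sk_1,\dots,sk_N$.
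- $\mathrm{Enc}(pk,b)$ outputs a ciphertext.
- $\mathrm{Dec}(sk_i,\cdot)$ recovers $b$, except with negligible probability.
- $\mathrm{Trace}^D(tk,1^y)$ has oracle access to a stateless randomized circuit $D$ and outputs a subset of $[N]$.

Call $D$ *$y$-good* if $D(\mathrm{Enc}(pk,b))=b$ with probability at least $1/2+1/y$ for a uniform bit $b$.

**Lemma 3.4** ([GKW18, CVWWW18]). *Under LWE there is such a scheme in which, for all $N\le2^\lambda$, one fixed polynomial in $\lambda$ bounds the lengths of user keys and ciphertexts and the time to decrypt. It has the following security. Let $N$ and $y$ be polynomially bounded, and let an efficient adversary receive $pk$ and $(sk_i)_{i\in S}$ and output $D$. Then $T=\mathrm{Trace}^D(tk,1^y)$ satisfies*

$$\Pr[T\not\subseteq S]\le\mathrm{negl}(\lambda),\qquad \Pr[\emptyset\ne T\subseteq S]\ge\Pr[D\text{ is }y\text{-good}]-\mathrm{negl}(\lambda).$$

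**Secure computation.** LWE implies one-way functions and two-round semi-honest oblivious transfer [PVW08]. These give the following two tools.

**Lemma 3.5** ([GS18, BL18]). *Under LWE, every efficient deterministic function $f$ of polynomially many inputs has an efficient protocol in which each party broadcasts one message in each of two rounds. Every party obtains $f$, except with negligible probability. The joint view of any proper subset of semi-honest parties can be efficiently simulated from their inputs and the value of $f$, up to computational indistinguishability.*

**Lemma 3.6** ([Yao86, BHR12]). *Under LWE, a circuit $Q$ can be efficiently transformed into a garbled circuit $\widehat Q$ and labels $L_{w,0},L_{w,1}$ for each input position $w$. For any input $a$ fixed in advance, $Q(a)$ is efficiently computable from $(\widehat Q,(L_{w,a_w})_w)$. This pair can be efficiently simulated from $Q(a)$ and the size parameters of $Q$, up to computational indistinguishability.*

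## 4 Privacy Guarantees with Trusted Gates

A *gate* $\Phi$ is a channel with rational probabilities from a product $A_1\times\dots\times A_k$ of finite sets to a finite set. We call its $k$ arguments *slots*.

> **Algorithm 1: A one-round $\mathcal F$-protocol**
>
> 1. A public random string $\rho$ determines a list of gates from $\mathcal F$ and assigns each slot to a client. A client may own several slots of a gate.
> 2. From $\rho$, its record and its private coins, each client computes a public message and values for its slots. Different clients may run different algorithms.
> 3. The trusted component evaluates the gates independently and publishes their outputs.
> 4. The analyst computes the result from $\rho$, the public messages and the gate outputs.

In the LTM, step 3 publishes $\sum_iT_iy_i$. Here $y_i$ is the vector of client $i$, and the matrices $T_i$ are determined by $\rho$. The ring may be any ring with efficient exact arithmetic, such as $\mathbb F_2$, $\mathbb Z_{2^{64}}$ or the rationals. In the shuffle model, step 3 publishes all messages in uniformly random order.

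For a set $C$ of clients, $\mathrm{View}_C(x)$ consists of everything public, together with the records and coins of $C$. The next definition is the indistinguishability version of computational privacy [MPRV09], applied to this view.

**Definition 4.1.** A protocol is *$(\varepsilon,\delta)$-private against $t$ corrupt clients* if for every efficient test $\mathcal T$ there is a negligible function $\mu$ such that

$$\Pr[\mathcal T(\mathrm{View}_C(x))=1]\le e^\varepsilon\Pr[\mathcal T(\mathrm{View}_C(x'))=1]+\delta+\mu(\lambda)$$

for all $C$ with $|C|\le t$ and all $x,x'$ that differ in one record outside $C$.

**Definition 4.2.** A protocol with $n$ clients *emulates* an algorithm $M$ on $m$ records if, for all large $\lambda$ and every distribution $P$ on records, its output on $P^n$ is within statistical distance $1/10$ of $M(P^m)$.

Our protocols achieve negligible distance.

### 4.1 The Three Types

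Fix a gate $\Phi$ and a slot $i$, and let $y$ denote the values of all other slots. For $\alpha\in A_i$, define channels on $y$ by

$$W_{i,\alpha}(z\mid y)=\Phi(z\mid\alpha,y),\qquad W_{i,*}=\frac1{|A_i|}\sum_{\alpha\in A_i}W_{i,\alpha}.$$

**Definition 4.3.** The gate has *type III* if $W_{i,\alpha}$ and $W_{i,\alpha'}$ are inequivalent for some $i,\alpha,\alpha'$. It has *type II* if it does not have type III, but $W_{i,*}$ and $W_{i,\alpha}$ are inequivalent for some $i,\alpha$. Otherwise it has *type I*.

For example, consider the addition of two bits. Fixing either bit gives a noiseless channel for the other. A secret uniform bit erases the other with probability $1/2$, or always in characteristic two. So addition has type II. A shuffle of two bits carries the same information as their integer sum, and also has type II.

For $G(a,b)=(a,ab)$, setting $a=0$ gives a constant channel and setting $a=1$ gives a noiseless one. So $G$ has type III.

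### 4.2 Replaying a Protocol

**Definition 4.4.** A protocol is *replayable* if an efficient algorithm does the following. It receives a set $C$, a sample of $\mathrm{View}_C(x)$ and new records $x'_C$. Its output, over the randomness of both the view and the algorithm, is distributed as the protocol's output on $(x'_C,x_{-C})$. The protocol is *publicly replayable* if $\mathrm{View}_\emptyset(x)$ suffices in place of $\mathrm{View}_C(x)$.

**Lemma 4.5.** *Efficient protocols in the LTM and in the shuffle model are replayable. So are efficient $\mathcal F$-protocols for a finite $\mathcal F$ of type I or II. For type I they are publicly replayable.*

*Proof.* Keep $\rho$, and run the clients in $C$ on their new records with fresh coins. Replace their public messages. It remains to update the output of the trusted component, after which we run the analyst.

In the LTM, add $\sum_{i\in C}T_i(y'_i-y_i)$ to the published vector. In the shuffle model, delete the old messages of $C$, insert the new ones and permute again.

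For gates, change the slots owned by $C$ one at a time. To change slot $i$ from $\alpha$ to $\alpha'$, apply Lemma 3.2(1) to the equivalent channels $W_{i,\alpha}$ and $W_{i,\alpha'}$. This is correct for every value of the other slots, and efficient because $\mathcal F$ is finite. Conditioned on $\rho$ and on all old and new client coins, the updated gate outputs are independent and have the required distributions.

For type I we must do this without knowing $\alpha$. Let $A$ and $Y$ be independent uniform values of slot $i$ and of the other slots, and let $Z$ be the output. Since $W_{i,*}$ is equivalent to every $W_{i,\alpha}$,

$$I(Y;Z)=I(Y;Z\mid A)=I(Y;Z,A).$$

Hence $Y$ and $A$ are independent given $Z$. In other words, $\sigma_{W_{i,\alpha}}(z)=\sigma_{W_{i,*}}(z)$ for every possible output $z$ of $W_{i,\alpha}$. Lemma 3.2(1) needs only this posterior, which does not depend on $\alpha$. ∎

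### 4.3 Revealing a Bit on a Condition

**Definition 4.6.** A *conditional reveal* is an efficient one-round protocol between a *selector*, who holds a public bit $a$, and a *sender*, who holds a bit $b$.

- If $a=1$, then $b$ can be efficiently recovered from the public outputs, except with negligible probability.
- If $a=0$, the public outputs for $b=0$ and $b=1$ have negligible statistical distance.

It is *robust* if the selector uses no private coins.

In a robust conditional reveal, a corrupt selector sees only what is public. Such a protocol therefore implements $G$.

**Lemma 4.7.** *Every type II gate gives a conditional reveal. Every type III gate gives a robust conditional reveal.*

*Proof.* Definition 4.3 provides a slot $i$ and two inequivalent channels. By Lemma 3.2(2), we can name them $W^0,W^1$ so that $I(p,W^1)>I(p,W^0)$ for some $p$.

In every call to the gate, the selector owns slot $i$ and the sender owns all other slots. The selector realizes $W^a$, by entering either a fixed value or a fresh uniform value. For type III it uses fixed values only.

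Lemma 3.3 with $\eta=1/10$ gives an encoding of constant length. We amplify it as in the polarization lemma of Sahai and Vadhan [SV03]. Consider splitting a bit into $k$ uniformly random shares with that bit as their parity, and encoding the shares independently. If one encoding has output distributions $P_0,P_1$ under $W^0$, then the two new distributions differ by $2^{1-k}(P_0-P_1)^{\otimes k}$. So their statistical distance is the $k$-th power of the old one. We take three steps.

1. Split the bit into $k=\lceil\log_2\lambda\rceil$ shares. Under $W^0$ the distance is at most $10^{-k}\le\lambda^{-3}$. Under $W^1$, decoding errors are independent given the shares. So the parity is decoded correctly with probability at least $\frac12(1+0.8^k)\ge\frac12+0.4\lambda^{-1/3}$.
2. Repeat this $\lambda^2$ times and decode by majority. The distance is at most $1/\lambda$. By Hoeffding's inequality, the error is at most $\exp(-0.32\lambda^{4/3})$.
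3. Split the original bit into $\lambda$ shares and encode each as in step 2. The distance is at most $\lambda^{-\lambda}$, and the error remains negligible.

All gate calls are made in parallel. ∎

## 5 Lower Bounds for Replayable Protocols

We first define the central algorithm $M_m$. A record is a user key of the scheme in Lemma 3.4, a ciphertext, or a blank, with a tag saying which. Malformed records count as blank. The record length is a fixed polynomial in $\lambda$.

Let $R=10001$ and $m_0=2R$. For $m\ge m_0$, let $r=\lfloor m/(2R)\rfloor$.

> **Algorithm 2: The central algorithm $M_m$**
>
> 1. Form $R$ disjoint blocks of $2r$ records.
> 2. If a block contains a key and a ciphertext, its vote is the decryption of the first ciphertext with the first key, where a failure counts as $0$. Otherwise its vote is a uniform bit.
> 3. Independently replace each vote by a uniform bit with probability $3/4$.
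> 4. Output the majority.

One record affects one vote. After step 3, that vote takes each value with probability between $3/8$ and $5/8$. Since $5/3<e$, the algorithm is $(1,0)$-differentially private on all datasets.

**Theorem 5.1.** *Assume LWE. There is an absolute constant $c>0$ with the following property. Let an efficient protocol with $n$ clients emulate $M_m$ and be $(\varepsilon,\delta)$-private against $t$ corrupt clients, where $\varepsilon=O(\log\lambda)$.*

1. *If it is replayable and $t\ge1$, then $\delta\ge c\min\{m/n,\ tm^2/n^2\}-\mathrm{negl}(\lambda)$.*
2. *If it is publicly replayable, then $\delta\ge c\,m/n-\mathrm{negl}(\lambda)$, even for $t=0$.*

*Proof.* Run Setup with $N=100n^2$, and let $p=1/(2r)$. For $b\in\{0,1\}$, a sample from $P_b$ is

- a key $sk_i$ with uniform $i\in[N]$, with probability $p$;
- a fresh encryption of $b$, with probability $p$;
- blank otherwise.

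Probabilities below include the randomness of Setup. We treat every protocol output other than $1$ as $0$.

**The protocol learns $b$.** The first half of a block contains a key with probability at least $1-e^{-1/2}$. Independently, the second half contains a ciphertext with the same probability. Both occur with probability above $1/7$.

Apart from decryption errors, which have negligible probability, the votes after step 3 are therefore independent and equal $b$ with probability at least $1/2+1/56$. By Hoeffding's inequality, $M_m$ outputs $b$ with probability at least $0.99$ for large $\lambda$. The protocol then outputs $b$ with probability at least $0.89$. So its probability of outputting $1$ is larger under $P_1$ than under $P_0$ by at least $0.78$.

**Fixing the roles.** A *pattern* specifies for each client whether it is blank, holds a ciphertext, or holds a key, and in the last case which index. The pattern is independent of Setup and of $b$. Put

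$$u=20pn\le 40R\,n/m .$$

By Markov's inequality, more than $u$ clients are non-blank with probability at most $0.1$. Two clients have the same key index with probability at most $0.01$. So we can fix a pattern with at most $u$ non-blank clients and distinct key indices, for which the gap between $b=1$ and $b=0$ is at least $1/2$. Let $S$ be its set of key indices.

**Choosing the coalition.** Since the gap is positive, some clients hold ciphertexts. For part 1, divide them into $L\le\lceil u/t\rceil$ nonempty groups of size at most $t$. For part 2, put them in one group, so that $L=1$.

Switch the groups from encryptions of $0$ to encryptions of $1$, one group at a time. For some group $C$, the switch raises the probability of output $1$ by at least $1/(2L)$. Let $\tau=|C|$.

Let $x$ be the random dataset in which the groups before $C$ encrypt $1$, the groups after $C$ encrypt $0$, the members of $C$ are blank, and all other clients follow the pattern. Let $V=\mathrm{View}_C(x)$ in part 1, and $V=\mathrm{View}_\emptyset(x)$ in part 2. In both cases $V$ is covered by the privacy guarantee.

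**Building a decoder.** Fix $V$ and $pk$. For $0\le h\le\tau$, replay the protocol with fresh encryptions of $1$ for the first $h$ members of $C$ and fresh encryptions of $0$ for the others. Let $q_h$ be the probability that this replay outputs $1$.

By replayability, $\mathbb E[q_\tau-q_0]\ge1/(2L)$. Since $q_\tau-q_0\le1$, it follows that

$$\Pr\Big[q_\tau-q_0\ge\frac1{4L}\Big]\ge\frac1{4L}.\tag{1}$$

Define a circuit $D_V$ with $V$ and $pk$ built in. On input a ciphertext, it picks $h\in[\tau]$ uniformly and gives the ciphertext to the $h$-th member of $C$. It gives fresh encryptions of $1$ to the earlier members and of $0$ to the later ones. It returns the output of the replay.

The circuit is efficient and stateless. By telescoping, it decrypts a uniform bit with probability

$$\frac12+\frac{q_\tau-q_0}{2\tau}.$$

As $L,\tau\le n$, inequality (1) shows that $D_V$ is $8n^2$-good with probability at least $1/(4L)$.

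**Tracing a client.** An efficient adversary holding $pk$ and the keys in $S$ can sample $x$, run the protocol and output $D_V$. Let $T$ be the result of tracing $D_V$ with $y=8n^2$. By Lemma 3.4, $T$ is a nonempty subset of $S$ with probability at least $1/(4L)-\mathrm{negl}(\lambda)$. Since $|S|\le u$, some fixed $i\in S$ satisfies

$$\Pr[i\in T]\ge\frac1{4Lu}-\mathrm{negl}(\lambda).\tag{2}$$

Exactly one client holds $sk_i$, and it is not in $C$. Let $x'$ be $x$ with that record made blank, and let $T'$ be the traced set when the view comes from $x'$. This decoder can be produced from $pk$ and the keys in $S\setminus\{i\}$. So Lemma 3.4 gives

$$\Pr[i\in T']\le\mathrm{negl}(\lambda).\tag{3}$$

Consider the test that receives a view, builds its decoder, traces it, and accepts if $i$ is accused. By (2), (3) and averaging, we can fix the output of Setup and the pair $x,x'$ so that

$$\Pr[\text{accept on }x]-e^\varepsilon\Pr[\text{accept on }x']\ge\frac1{4Lu}-\mathrm{negl}(\lambda).$$

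With $pk$ and $tk$ fixed, the test is a polynomial-size circuit. Definition 4.1 now gives $\delta\ge1/(4Lu)-\mathrm{negl}(\lambda)$.

In part 1 we have $L\le\max\{1,2u/t\}$, and hence

$$\frac1{4Lu}\ge\frac18\min\Big\{\frac1u,\frac t{u^2}\Big\}.$$

In part 2 we have $L=1$. Since $u\le40Rn/m$, both claims hold with $c=1/(8(40R)^2)$. ∎

## 6 Matching Protocols

Let $M$ be an efficient $(\varepsilon,\delta_0)$-differentially private algorithm on $m$ records. We first show how a committee of $m$ clients computes it in one round, using conditional reveals.

Let $\Pi$ be the protocol of Lemma 3.5 for the function

$$f\big((x_1,r_1),\dots,(x_m,r_m)\big)=M(x_1,\dots,x_m;\ r_1\oplus\dots\oplus r_m),$$

where the last argument supplies the coins of $M$. We include an extra party $0$ with no input. Its coins are part of the public string $\rho$, so the analyst can play its role.

> **Algorithm 3: One-round computation by a committee**
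>
> 1. Client $i$ draws a uniform $r_i$ and coins for $\Pi$, and publishes its first-round message $a^{(i)}$. Let $a$ be the concatenation of $a^{(0)},\dots,a^{(m)}$.
> 2. Let $Q_i$ be the circuit that maps $a$ to the second-round message of client $i$, with that client's input and coins built in, padded to a fixed size. Client $i$ garbles it, publishes $\widehat Q_i$ and keeps the labels $L^i_{w,\beta}$.
> 3. For each position $w$ in $a^{(0)}$ or $a^{(i)}$, client $i$ publishes $L^i_{w,a_w}$.
> 4. For each position $w$ in $a^{(j)}$ with $j\notin\{0,i\}$, each $\beta\in\{0,1\}$ and each bit of $L^i_{w,\beta}$, run a conditional reveal. Client $i$ is the sender of that bit. Client $j$ is the selector, and its condition is $a_w=\beta$.
> 5. The analyst recovers the labels $L^i_{w,a_w}$, evaluates the garbled circuits, and computes the output of party $0$.

Everything that a client enters in steps 1–4 depends only on $\rho$ and on its own record and coins. So these steps form a single round. The output equals $f$, except with negligible probability.

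**Lemma 6.1.** *Let $C$ be a proper subset of the committee. Suppose that $C$ is empty or that the conditional reveal is robust. Under LWE, $\mathrm{View}_C(x)$ in Algorithm 3 is computationally indistinguishable from the output of an efficient simulator that receives only $x_C$ and a sample of $M(x)$.*

*Proof.* We change the view in three steps.

First, consider each conditional reveal with an honest sender and a false condition. Replace the sender's bit by $0$. The sender's coins are not in the view. The selector is honest or has no coins. By Definition 4.6, the view changes by negligible statistical distance.

The view now depends on the garbling of an honest client $i$ only through $\widehat Q_i$ and the labels $L^i_{w,a_w}$. The string $a$ is independent of the coins used for garbling. So, as a second step, we use Lemma 3.6 to simulate these from the second-round message of client $i$, for one honest client at a time.

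The resulting view can be efficiently generated from the view of $C\cup\{0\}$ in $\Pi$. Indeed, that view determines all conditions and the circuits of the corrupt clients, whose garbling and reveals can be run as prescribed. As a third step, we replace it by the simulation from Lemma 3.5. This needs only $(x_i,r_i)_{i\in C}$ and the value of $f$.

Some client outside $C$ contributes a uniform $r_i$. Hence the value of $f$ is distributed as $M(x)$, independently of $(r_i)_{i\in C}$. The simulator can therefore draw these strings itself. ∎

Differential privacy is preserved by post-processing. So under the conditions of Lemma 6.1, the view satisfies the inequality of Definition 4.1 with parameters $(\varepsilon,\delta_0)$.

**Theorem 6.2.** *Assume LWE, and let $n\ge m$. For every set $\mathcal F$ of gates, $M$ is emulated by an efficient one-round $\mathcal F$-protocol with $n$ clients that is $(\varepsilon,\delta_0+\Delta)$-private against $t$ corrupt clients.*

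*Proof.* Use $\rho$ to choose a uniformly random committee of $m$ clients. The other clients do nothing. On input $P^n$ the committee holds a sample of $P^m$, so it suffices to compute $M$ on its records.

Fix $C$ and two datasets that differ at a client $v\notin C$. If $v$ is not on the committee, the two views have the same distribution.

*Type I.* The committee publishes its records, and the analyst runs $M$. Client $v$ is on the committee with probability $m/n$. So the protocol is $(0,m/n)$-private.

*Type II.* Run Algorithm 3 with the conditional reveal from Lemma 4.7. Lemma 6.1 applies if the committee avoids $C$. The only remaining case is that it contains both $v$ and a member of $C$. Since $(m-1)/(n-1)\le m/n$, this has probability at most

$$\frac mn\min\Big\{1,\ \frac{tm}{n}\Big\}=\Delta .$$

Averaging over committees gives $(\varepsilon,\delta_0+\Delta)$-privacy.

*Type III.* Run Algorithm 3 with the robust conditional reveal from Lemma 4.7. If $v$ is on the committee, then the corrupt members form a proper subset of it, and Lemma 6.1 applies. ∎

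*Proof of Theorem 1.2 and Corollary 1.3.* Part 1 of the theorem is Theorem 6.2. Part 2 is trivial when $\Delta=0$, and otherwise follows from Lemma 4.5 and Theorem 5.1.

The lower bound for the LTM and the shuffle model follows in the same way. For the upper bound, both models can evaluate type II gates in parallel. In the LTM, each addition is one row of the matrix. In the shuffle model, each bit is tagged with the index of its two-bit gate. Public messages are sent through identity rows or with their own tags.

For the corollary, take $m=m_0$ and $t=1$ in Theorem 5.1. Its lower bound on $\delta$ is inverse-polynomial for every polynomial $n$. ∎

### 6.1 Letting the Clients Choose the Matrix

In the implementation of the LTM in [BKOS24], each client sends additive shares of its vector to $k$ servers. Each server applies the public matrix to its shares and publishes the result. The same architecture can implement $G$.

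**Corollary 6.3.** *Assume LWE, and allow the matrix of the LTM to depend on public messages that the clients send along with their shares. Then every efficient $(\varepsilon,\delta_0)$-differentially private algorithm on $n$ records, with $\varepsilon=O(\log\lambda)$, can be efficiently computed by $n$ clients in one round, with negligible error. The protocol is computationally $(\varepsilon,\delta_0)$-private against any $n-1$ clients together with any $k-1$ servers, all semi-honest. The servers do not communicate with each other, and the matrix is diagonal over $\mathbb F_2$.*

*Proof.* Run Algorithm 3 with all clients on the committee. To perform a conditional reveal, the sender shares $b$ additively among the servers, and the selector sends $a$ to all of them. Each server publishes $a$ times its share.

If $a=1$, the published values sum to $b$. If $a=0$, they are all zero, and the shares held by any $k-1$ servers are uniform and independent of $b$. The selector uses no coins. So the proof of Lemma 6.1 applies with these shares added to the view. ∎

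Under LWE, linear arithmetic on shares is therefore enough to match every efficient central algorithm. What the LTM lacks is the ability of one client to determine, within the round, which coordinates of another client's vector are opened.
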